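# Markovian Adam at the Price of the Average Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for stochastic optimization with Markovian data charge every step with the largest mixing time in the problem. In reinforcement learning this is pessimistic: the chain changes with the policy, and a few policies may mix far more slowly than the rest. We show that the maximum can be replaced by an average over the values of the objective. Suppose that the objective is $L$-smooth, the stochastic gradients are bounded by $R$, and the mixing time is at most $\bar\tau(y)$ where the objective equals $y$. A multi-level version of Adam that knows neither $R$ nor $\bar\tau$ then finds an $\epsilon$-stationary point from $\mathcal O(LR^2\epsilon^{-4}\int\bar\tau(y)\,dy)$ samples as $\epsilon\to0$. This follows from a non-asymptotic bound that needs no continuity of the transition kernel and no mixing away from the initial sublevel set. For a single chain, it removes the dimension, a factor $\sqrt{\tau_{\rm mix}}$ and all logarithms of the budget from the leading term of the known rate of Markovian Adam. We prove a matching lower bound for every nondecreasing profile $\bar\tau$.

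## 1 Introduction

A learning agent collects its data along one trajectory, so consecutive gradient samples are dependent. The mixing time measures how long the agent must wait for an average of them to become reliable. It is usually unknown, and a slowly mixing chain can look stable while giving wrong answers.

Dorfman & Levy (2022) showed that multi-level Monte Carlo (MLMC) estimation with an adaptive step size removes the need to know the mixing time. Chernyavskiy et al. carried this approach over to Adam. Consider an $L$-smooth function on $\mathbb R^d$ with initial gap $\Delta$, stochastic gradients bounded by $R$, and mixing time $\tau$. Their main theorem and its corollary give, after $T$ iterations of their method `MAdam`,

$$\mathbb E\big[\|\nabla f(\hat\theta)\|^{4/3}\big]^{3/2}=\tilde{\mathcal O}\left(\frac{\sqrt\tau R\Delta+d\tau R^2+d\sqrt\tau RL}{\sqrt T}\right).\tag{1}$$

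The best guarantees we know for any method in this oracle model need $\tilde{\mathcal O}(\tau\epsilon^{-4})$ samples to reach gradient norm $\epsilon$. When the chain depends on the parameter, $\tau$ becomes a supremum over all parameters, or over all visited ones (Appendix A). One narrow exploration bottleneck then sets the cost of the whole run.

We show that a bottleneck needs to be paid for only while it is being crossed. Our method runs Adam with small batches and uses the MLMC estimator to check the resulting path. Checks are arranged in a binary tree, so that more accurate ones occur less often. A failed check rewinds the path, and a larger batch is used only where smaller ones have made no progress.

Our contributions are as follows.

1. We prove a bound that holds simultaneously for all ways of dividing the range of the objective into bands. Each band contributes only through its own mixing time (Theorem 1). Asymptotically, the supremum of the mixing time is replaced by its average (Corollary 1).
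2. In the setting of (1), with a budget of $N$ samples and no knowledge of $\tau$, $R$ or $\Delta$, we obtain
$$\mathbb E\|\nabla f(\hat\theta)\|^2=\mathcal O\left(R\sqrt{\frac{\tau L\Delta}{N}}+\frac{\tau R^2\log^9N}{N}\right).$$
Not knowing $L$ either costs a factor independent of $N$ (Corollary 2).
3. We prove a matching lower bound for all randomized algorithms, with almost surely bounded gradients (Theorem 2).

## 2 Background

### 2.1 Average-reward reinforcement learning

A policy $\pi_\theta$ in a Markov decision process induces a kernel $P_\theta$ on state-action pairs $z=(s,a)$, with stationary law $\mu_\theta$. Let $f(\theta)$ be the negative average reward and $A^{\pi_\theta}$ the advantage function. The policy gradient theorem (Sutton et al., 1999) gives

$$\nabla f(\theta)=\mathbb E_{z\sim\mu_\theta}[G(\theta,z)],\qquad G(\theta,z)=-A^{\pi_\theta}(s,a)\nabla\log\pi_\theta(a|s).$$

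Both the mixing time and the size of $G$ vary with $\theta$. As in the analysis behind (1), we treat $G$ as an oracle and do not model the error of a critic.

### 2.2 Stochastic optimization

We seek an approximate stationary point of $f:\mathbb R^d\to\mathbb R$, starting at $\theta^0$. An oracle call at $\theta$ moves the current state by one step of $P_\theta$ and returns $G(\theta,Z)$, where $Z$ is the new state. The initial state is arbitrary, the chain is never reset, and all maps are measurable. The setting of (1) is the case $P_\theta\equiv P$ and $G(\theta,z)=\nabla f(\theta,z)$.

Let $\bar g_n(\theta)$ be the average of $n$ consecutive calls at $\theta$. The MLMC estimator with limit $M$ (Blanchet & Glynn, 2015; Dorfman & Levy, 2022) draws $K\ge1$ with $\mathbb P\{K=k\}=2^{-k}$ and returns

$$\hat g_M(\theta)=\bar g_1(\theta)+\mathbf 1\{2^K\le M\}\,2^K\big(\bar g_{2^K}(\theta)-\bar g_{2^{K-1}}(\theta)\big).\tag{2}$$

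The averages in (2) use prefixes of one roll-out. Its length is $2^K$ if $2^K\le M$ and $1$ otherwise.

## 3 Main results

### 3.1 Checked Markovian Adam

The inputs are a target $\epsilon>0$, a smoothness bound $L$, a budget $N$, a positive integer $\ell\ge\log_2N$, and decay rates $0\le\beta_1<\beta_2<1$. Put

$$\Gamma=\frac1{(1-\beta_1)^2\sqrt{1-\beta_2}},\quad \nu=\frac{\epsilon}{20\Gamma},\quad w=\ell^7,\quad r=\frac{w\nu}{2L},\quad \delta=\frac{r\nu}{16},\quad q=10\ell+1,$$

$$M_j=\ell^42^j,\qquad \phi_j=\Big(2-\frac j\ell\Big)\delta,\qquad \epsilon_j=\Big(19+\frac j\ell\Big)\frac\epsilon{20}.$$

We also use $\phi_j$ and $\epsilon_j$ at half-integer $j$.

Each routine returns a pair $(\mathcal P,c)$. Here $\mathcal P=(x_0,\dots,x_k)$ is a polygonal path, and $c$ is either a candidate stationary point or the empty symbol $\bot$.

**Algorithm 1** $\mathrm{Run}_j(x)$: Adam with batch size $2^j$

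1. Set $y_0=x$, $m_0=v_0=0$ and $E=0$.
2. For $t=1,\dots,w$:
   - Compute $g_t=\bar g_{2^j}(y_{t-1})$.
   - Set $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t$.
   - Set $u_t=\nu m_t/\sqrt{v_t+\nu^2}$ coordinatewise, and $e_t=\langle m_t,u_t\rangle$.
   - Let $\lambda_t$ be the largest number in $(0,1]$ with $E+\lambda_te_t\le w\nu^2$.
   - Set $y_t=y_{t-1}-\lambda_tu_t/(2L)$ and $E\leftarrow E+\lambda_te_t$.
   - If $E=w\nu^2$, return the one-edge path $(x,y_t)$ and $\bot$.
3. Draw $q$ independent uniform indices from $\{0,\dots,w-1\}$ and compute $\|\bar g_{M_j}\|$ at the corresponding iterates. Return the path $(x)$ and the iterate with the smallest value.

Only the last step can have $\lambda_t<1$.

Next we estimate the decrease $D(i)=f(x_0)-f(x_i)$ along a path with $k\ge1$ edges. Let $x(s)$, $s\in[0,k]$, be its linear interpolation. One *repetition* at level $j$ draws $s_1,\dots,s_{M_j}$ independently from the density $1/((1+s)\ln(1+k))$ on $[0,k]$. It computes one estimate (2) at each $x(s_l)$ and reports, for every $i$,

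$$-\frac{\ln(1+k)}{M_j}\sum_{l=1}^{M_j}\mathbf 1\{s_l\le i\}(1+s_l)\,\big\langle\hat g_{M_j}(x(s_l)),x'(s_l)\big\rangle.\tag{3}$$

A repetition that is about to exceed $16\ell M_j$ oracle calls stops and reports zeros. Let $\hat D(i)$ be the median of $q$ repetitions, and let $\hat D(0)=0$.

**Algorithm 2** Checked Markovian Adam

$\mathrm{Check}_j(\mathcal P,c)$:

1. Compute $\hat D$ at level $j$. Let $\mathcal P'$ be the longest prefix of $\mathcal P$ on which
$$2\hat D(i)-\hat D(i')\ge\phi_{j-1/2}\,i\qquad\text{for all indices }i'\le i.$$
2. If $\mathcal P'=\mathcal P$, $c\ne\bot$ and $\|\bar g_{M_j}(c)\|\le\epsilon_{j-1/2}$, return $(\mathcal P,c)$. Otherwise return $(\mathcal P',\bot)$.

$\mathrm{Level}_j(x)$:

1. If $j=0$, return $\mathrm{Run}_0(x)$.
2. Set $(\mathcal P_1,c)=\mathrm{Check}_j(\mathrm{Level}_{j-1}(x))$. If $c\neq\bot$, return $(\mathcal P_1,c)$.
3. If $\mathcal P_1$ has no edge, return $\mathrm{Run}_j(x)$.
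4. Let $x^+$ be the endpoint of $\mathcal P_1$, and set $(\mathcal P_2,c)=\mathrm{Check}_j(\mathrm{Level}_{j-1}(x^+))$. Return the concatenation $\mathcal P_1\mathcal P_2$ and $c$.

**Output.** Let $J\ge0$ be the largest integer with $2^{10}\ell^72^J\le N$. Output the candidate $\hat\theta$ returned by $\mathrm{Level}_J(\theta^0)$. If there is no such $J$ or no candidate, output $\hat\theta=\theta^0$.

Our assumptions are local versions of those behind (1). Uniform geometric ergodicity is taken in its standard total-variation form.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$.

**Assumption 2.** For each $\theta$ there is $R(\theta)\in[0,\infty]$ with $\|G(\theta,z)\|\le R(\theta)$ for all $z$.

**Assumption 3.** For each $\theta$ there is $\tau(\theta)\in\{1,2,\dots,\infty\}$ with the following property. If $\tau(\theta)$ and $R(\theta)$ are finite, then $P_\theta$ has an invariant law $\mu_\theta$ such that

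$$\mathbb E_{z\sim\mu_\theta}G(\theta,z)=\nabla f(\theta),\qquad \sup_z\|P_\theta^t(z,\cdot)-\mu_\theta\|_{\rm TV}\le2^{-\lfloor t/\tau(\theta)\rfloor}\quad\text{for all }t.$$

Set $V(\theta)=\tau(\theta)R(\theta)^2$, with $V(\theta)=\infty$ if either factor is infinite. At such points the oracle is unrestricted. For an interval $I$ of objective values, define

$$V(I)=\sup\{V(\theta):\ \|\theta-x\|\le r\text{ for some }x\text{ with }f(x)\in I\},$$

with $\sup\emptyset=0$. The radius satisfies $r\le\ell^7\epsilon/L$.

**Theorem 1 (Convergence of Algorithm 2).** Let Assumptions 1, 2, 3 hold. Algorithm 2 makes at most $N$ oracle calls. Suppose that some closed intervals $I_1,\dots,I_B$ cover $[f(\theta^0)-\Delta,f(\theta^0)]$ and satisfy

$$N\ \ge\ C\sum_{b=1}^B\left(1+\frac{V(I_b)}{\epsilon^2}\right)\left(\frac{L|I_b|}{\epsilon^2}+\ell^8\right),\tag{4}$$

where $C$ is an absolute constant times $\Gamma^4$. Then $\|\nabla f(\hat\theta)\|\le\epsilon$ with probability at least $1-2^{-3\ell}$.

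**Discussion.** The first factor in (4) is the cost of one accurate gradient in band $b$. The term $L|I_b|/\epsilon^2$ is the number of descent steps needed to cross that band. So the algorithm matches a method that is told the right batch size in every band, at an extra cost of $\ell^8$ local gradient estimates per band. It knows neither the bands nor the current value of $f$.

With one band and $\epsilon\le R$, the leading term is $\tau R^2L\Delta/\epsilon^4$. It contains no logarithm of the accuracy or the confidence. Now suppose that the mixing time is $\tau_{\max}$ in a window of objective values of width $h$, and is $\mathcal O(1)$ elsewhere. As $\epsilon\to0$, three bands give

$$\frac{LR^2(\Delta+h\tau_{\max})}{\epsilon^4}\qquad\text{in place of}\qquad\frac{LR^2\Delta\tau_{\max}}{\epsilon^4}.$$

Points farther than $r$ from the initial sublevel set do not enter (4), although the algorithm may query them.

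The theorem concerns Algorithm 2, and we do not claim it for `MAdam` itself. We keep the Adam recursion, but its regularizer $\nu^2$ is tied to the target, and MLMC serves the checks rather than the updates.

**Corollary 1 (Average mixing time).** Let Assumptions 1, 2, 3 hold with $V(\theta)\le\bar V(f(\theta))$. Suppose that $\bar V:\mathbb R\to[0,\infty]$ is upper semicontinuous and finite on $[f(\theta^0)-\Delta,f(\theta^0)]$. Fix any

$$A>\int_{f(\theta^0)-\Delta}^{f(\theta^0)}\bar V(y)\,dy.$$

For all sufficiently small $\epsilon$, Algorithm 2 with $N=\lceil CLA/\epsilon^4\rceil$ and $\ell=\lceil\log_2N\rceil$ gives $\|\nabla f(\hat\theta)\|\le\epsilon$ with probability at least $1-N^{-3}$.

The next corollary has the same form as (1). It needs neither a target accuracy nor the true value of $L$.

**Corollary 2 (Fixed budget).** Let Assumptions 1, 2, 3 hold with $\tau(\theta)\le\tau$ and $R(\theta)\le R$ everywhere. Take any guess $L_0>0$, and set $\bar L=\max\{L,L_0\}$ and $\kappa=1+\lceil\log_2(\bar L/L_0)\rceil$. A restart scheme for Algorithm 2, with inputs $N,L_0,\beta_1,\beta_2$ only, makes at most $N$ oracle calls. For $N\ge\max\{2,L/L_0,R,1/R\}$ it achieves

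$$\mathbb E\|\nabla f(\hat\theta)\|^2=\mathcal O\left(\kappa R\sqrt{\frac{\tau\bar L\Delta}{N}}+\frac{\kappa^2\tau R^2\log^9N}{N}\right).$$

The hidden constant depends only on $\beta_1,\beta_2$.

By Jensen's inequality, this also bounds the left side of (1).

### 3.2 Lower bound

A nondecreasing profile describes a problem in which better policies mix faster. For such profiles the integral in Corollary 1 is necessary, even if the profile is known.

**Theorem 2.** There are absolute constants $c_1,C_1>0$ with the following property. Let $C_1\epsilon^2\le L\Delta\le R^2/C_1$, and let $\bar\tau:\mathbb R\to\{1,2,\dots\}$ be nondecreasing. Consider any randomized algorithm that makes

$$N\le c_1\frac{LR^2}{\epsilon^4}\int_{-\Delta}^{-C_1\epsilon^2/L}\bar\tau(y)\,dy$$

oracle calls. In sufficiently high dimension there is an instance of Assumptions 1, 2, 3 with

$$f(\theta^0)=0,\qquad R(\theta)\le R,\qquad \tau(\theta)\le\bar\tau(f(\theta)),$$

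on which $\mathbb P\{\|\nabla f(\hat\theta)\|>\epsilon\}\ge1/2$. The state space is finite, and $G$ is the gradient of a sample loss. If $\bar\tau$ is constant, the chain is stationary and does not depend on $\theta$.

In particular, when $R^2\ge C_1L\Delta$, the leading term of Corollary 2 with $L_0=L$ is optimal up to a constant in the setting of (1).

## 4 Conclusion

The sample complexity of smooth non-convex optimization with Markovian data is controlled by the mixing time averaged over objective values, and Adam with multi-level checks attains this bound without knowing any mixing time. We have not optimized the constants or the additive $\ell^8$ term, and the method stores its path. Optimality for non-monotone profiles and the inclusion of critic error remain open.

## References

A. Alacaoglu and H. Lyu. Convergence of first-order methods for constrained nonconvex optimization with dependent data. *ICML*, 2023.

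Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

A. Attia and T. Koren. How free is parameter-free stochastic optimization? arXiv:2402.03126, 2024.

A. Barakat and P. Bianchi. Convergence rates of a momentum algorithm with bounded adaptive step size for nonconvex optimization. *ACML*, 2020.

A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, and E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 2023.

J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

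A. Chernyavskiy, A. Veprikov, V. Solodkin, A. Beznosikov, and A. Panov. An out-of-shelf multi-level Monte Carlo approach for average-reward reinforcement learning.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

R. Dorfman and K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23, 2013.

A. Godichon-Baggioni, G. Lang, S. Le Corff, J. Stoehr, and S. Surendran. Convergence of multi-level Markov chain Monte Carlo adaptive stochastic gradient algorithms. arXiv:2601.22799, 2026.

B. Karimi, B. Miasojedow, E. Moulines, and H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*, 2019.

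A. Khaled and C. Jin. Tuning-free stochastic optimization. arXiv:2402.07793, 2024.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

Z. Peng. Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization. arXiv:2607.25785, 2026.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

D. Sarkar, A. Chakrabartty, and V. Aggarwal. High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316, 2026.

L. J. Schulman. Communication on noisy channels: a coding theorem for computation. *FOCS*, 1992.

W. Suttle, A. Bedi, B. Patel, B. Sadler, A. Koppel, and D. Manocha. Beyond exponentially fast mixing in average-reward reinforcement learning via multi-level Monte Carlo actor-critic. *ICML*, 2023.

R. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

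M. Zaheer, S. Reddi, D. Sachan, S. Kale, and S. Kumar. Adaptive methods for nonconvex optimization. *NeurIPS*, 2018.

Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang, and P. Zhao. Towards fully parameter-free stochastic optimization: grid search with self-bounding analysis. arXiv:2604.16888, 2026.

# Supplementary Material

## A Related work

**Optimization with Markovian noise.** Dorfman & Levy (2022) obtain $\tilde{\mathcal O}(\sqrt{\tau/T})$ for the squared gradient norm of a bounded objective, without knowing $\tau$. Beznosikov et al. (2023) obtain $\tilde{\mathcal O}(\tau\epsilon^{-4})$ complexity with parameters that depend on $\tau$. Alacaoglu & Lyu (2023) and Even (2023) analyze single-sample methods. Sarkar et al. (2026) establish linear dependence on $\tau$ under the Polyak–Łojasiewicz condition. Peng (2026) studies variance reduction with a stronger oracle that gives two gradients per state.

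**Parameter-dependent chains.** Karimi et al. (2019) treat such chains under regularity conditions that are uniform in $\theta$. The MLMC actor-critic bound of Suttle et al. (2023) involves the largest mixing time among the visited policies. Godichon-Baggioni et al. (2026) prove $\mathcal O(\log^2T/\sqrt T)$ rates for MLMC versions of AdaGrad and AMSGrad, again with uniform constants. We know of no earlier bound of the form (4).

**Borrowed techniques.** Adam is due to Kingma & Ba (2014). Our treatment of one Adam run follows the bounded-preconditioner and energy arguments of Zaheer et al. (2018) and Barakat & Bianchi (2020). Expressing a function difference through the gradient at a random point is used by Cutkosky et al. (2023). Validating sampled iterates goes back to Ghadimi & Lan (2013). It underlies the tuning-free methods of Attia & Koren (2024), Khaled & Jin (2024) and Zhao et al. (2026), which the restart scheme in Corollary 2 resembles. Hierarchical checking with rewinds is an idea from interactive coding (Schulman, 1992). The lower bound adapts the chain functions, soft projection and smooth cutoffs of Carmon et al. (2020) and Arjevani et al. (2023).

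## B Auxiliary Lemmas and Facts

### B.1 Vector Azuma inequality

Let $(X_k)$ be a martingale in a Hilbert space with $\|X_k-X_{k-1}\|\le b$. By Pinelis (1994, Theorem 3.5),

$$\mathbb P\{\|X_n-X_0\|\ge u\}\le2\exp\big(-u^2/(2nb^2)\big).$$

### B.2 Medians

Let $q$ be odd. Suppose that each of $q$ successive estimates misses a fixed interval with conditional probability at most $1/8$, given the past. A union bound over subsets shows that their median misses the interval with probability at most $2^q8^{-q/2}=2^{-q/2}$.

## C Proof of the convergence rate

### C.1 Notations

Fix $C_0=3200$ and $c_0=10^{-8}/C_0$, and put $W_j=c_02^j\nu^2$. A point $x$ is **$j$-safe** if $V\le W_j$ on the closed ball of radius $r$ around $x$. A $j$-safe point is also $(j+1)$-safe.

The **$j$-head** of a path is its prefix up to and including the first vertex that is not $j$-safe. If every vertex is $j$-safe, it is the whole path.

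For $\phi>0$, a path $(x_0,\dots,x_k)$ is **$\phi$-descending** if

$$2D(i)-D(i')\ge\phi i\qquad\text{for all }0\le i'\le i\le k.$$

This implies

$$D(i)\ge\phi i\quad\text{and}\quad D(k)\ge D(i)/2\qquad\text{for all }i\le k.\tag{5}$$

Whenever $J$ exists, we have $J\le\ell$, $\phi_J\ge\delta$, $\epsilon_J\le\epsilon$ and $1+\log_2M_J\le\ell$. The probabilities in Lemmas 1–4 are conditional on everything that happened before the estimator or routine was called.

### C.2 Technical lemmas

**Lemma 1.** If $V(\theta)\le W$ with $0<W<\infty$, then for every $n\ge1$ and every starting state,

$$\mathbb E\exp\left(\frac{n\|\bar g_n(\theta)-\nabla f(\theta)\|^2}{C_0W}\right)\le2.$$

In particular, $\mathbb E\|\bar g_n(\theta)-\nabla f(\theta)\|^2\le C_0W/n$.

*Proof.* Write $\tau=\tau(\theta)$, $R=R(\theta)$, $\xi=G(\theta,\cdot)-\nabla f(\theta)$ and $S=\sum_{t=1}^n\xi(Z_t)$. If $n<\tau$, then $\|S\|^2\le4n^2R^2\le4nW$, which suffices.

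Let $n\ge\tau$. Assumption 3 gives $\|P_\theta^t\xi(z)\|\le2R\,2^{-\lfloor t/\tau\rfloor}$, and these bounds sum to at most $4\tau R$. Hence the martingale

$$X_k=\mathbb E[S\mid Z_0,\dots,Z_{\min(k\tau,n)}]$$

differs from the corresponding partial sum by at most $4\tau R$. It has at most $2n/\tau$ increments, each of norm at most $10\tau R$. Also $\|X_0\|^2\le16nW$.

By B.1, the variable $Y=\|S-X_0\|^2/(400nW)$ satisfies $\mathbb P\{Y\ge u\}\le2e^{-u}$. Integrating gives $\mathbb Ee^{Y/4}\le5/3$. Since $\|S\|^2/(C_0nW)\le Y/4+1/100$, the first claim follows. Jensen's inequality gives the second. ∎

By Markov's inequality, if $V(\theta)\le W_j$, then

$$\mathbb P\Big\{\|\bar g_{M_j}(\theta)-\nabla f(\theta)\|>\frac{\nu}{2\ell}\Big\}\le2\exp\Big(-\frac{\ell^2}{4C_0c_0}\Big)\le2^{-5\ell}.\tag{6}$$

The next lemma is the standard MLMC calculation.

**Lemma 2.** For $j\le J$, the estimator $\hat g_{M_j}(\theta)$ uses at most $\ell$ calls in expectation. If $V(\theta)\le W_j$, then

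$$\|\mathbb E\hat g_{M_j}(\theta)-\nabla f(\theta)\|^2\le\frac{2C_0W_j}{M_j},\qquad \mathbb E\|\hat g_{M_j}(\theta)\|^2\le12C_0W_j\ell.$$

*Proof.* Let $k=\lfloor\log_2M_j\rfloor\le\ell-1$. The expected cost is at most $k+1$. Averaging over $K$ telescopes, so $\mathbb E\hat g_{M_j}=\mathbb E\bar g_{2^k}$. Lemma 1 and $2^k\ge M_j/2$ bound the bias. Lemma 1 also gives

$$\mathbb E\|\hat g_{M_j}\|^2\le2R(\theta)^2+2\sum_{i=1}^k2^i\,\mathbb E\|\bar g_{2^i}-\bar g_{2^{i-1}}\|^2\le2W_j+12C_0W_jk.\qquad∎$$

**Lemma 3 (One Adam run).** All iterates of $\mathrm{Run}_j(x)$ lie within distance $r$ of $x$. If $x$ is $j$-safe, then with probability at least $1-(q+2)2^{-5\ell}$ the routine returns either a $\phi_0$-descending edge or a candidate with gradient norm at most $\epsilon_0$.

*Proof.* Let $H_t=\operatorname{diag}(\nu/\sqrt{v_t+\nu^2})\preceq I$. Then $u_t=H_tm_t$ and $\|u_t\|^2\le e_t$. By Cauchy–Schwarz, the distance travelled is at most

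$$\frac1{2L}\sum_t\lambda_t\sqrt{e_t}\le\frac{\sqrt{w\cdot w\nu^2}}{2L}=r.$$

Suppose that $x$ is $j$-safe. Put $\xi_t=g_t-\nabla f(y_{t-1})$ and $\Xi=\sum_t\|\xi_t\|^2$, summing over the steps performed. Applying Lemma 1 successively gives

$$\mathbb P\{\Xi>w\nu^2/8\}\le2^w\exp\big(-w/(8C_0c_0)\big)\le2^{-5\ell}.$$

Assume from now on that $\Xi\le w\nu^2/8$.

*Case 1: an edge is returned.* We have $H_t\preceq\beta_2^{-1/2}H_{t-1}$ and $\beta_1\beta_2^{-1/4}\le\beta_1^{3/4}$. With $e_0=0$, it follows that

$$(1-\beta_1)\langle g_t,u_t\rangle=e_t-\beta_1\langle m_{t-1},H_tm_t\rangle\ge e_t-\beta_1^{3/4}\,\frac{e_{t-1}+e_t}2.$$

Since $1-\beta_1^{3/4}\ge\frac34(1-\beta_1)$, every partial sum satisfies $\sum_{t\le k}\langle g_t,u_t\rangle\ge\frac34\sum_{t\le k}e_t$. A convex combination of the last two of these inequalities gives

$$\sum_t\lambda_t\langle g_t,u_t\rangle\ge\tfrac34\sum_t\lambda_te_t=\tfrac34w\nu^2.$$

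Smoothness and $\langle\xi_t,u_t\rangle\le\|\xi_t\|^2+e_t/4$ give

$$f(y_{t-1})-f(y_t)\ge\frac{\lambda_t}{2L}\Big(\langle g_t,u_t\rangle-\|\xi_t\|^2-\frac{e_t}2\Big).$$

The total decrease is therefore at least $(w\nu^2/4-\Xi)/(2L)\ge w\nu^2/(16L)=\phi_0$.

*Case 2: a candidate is returned.* Now $\sum_{t\le w}e_t<w\nu^2$. Let $X=\sum_t\|g_t\|/(w\nu)$. Unrolling $v_t$ and using subadditivity of the square root,

$$\sum_t\sqrt{\|v_t\|_1}\le\frac{\sqrt{1-\beta_2}}{1-\sqrt{\beta_2}}\sum_t\|g_t\|\le\frac{2w\nu X}{\sqrt{1-\beta_2}}.$$

We also have

$$\|m_t\|^2\le e_t\big(1+\sqrt{\|v_t\|_1}/\nu\big),\qquad (1-\beta_1)\sum_t\|g_t\|\le2\sum_t\|m_t\|.$$

Cauchy–Schwarz now yields

$$X^2\le\frac4{(1-\beta_1)^2}\Big(1+\frac{2X}{\sqrt{1-\beta_2}}\Big)\le4\Gamma+8\Gamma X.$$

Hence $X\le8\Gamma+\frac12$. The average of $\|\nabla f(y_{t-1})\|$ is then at most $X\nu+\sqrt{\Xi/w}\le9\Gamma\nu$.

At least half of the iterates thus have gradient norm at most $18\Gamma\nu$. One of them is sampled, except with probability $2^{-q}$. By (6), all $q$ norm estimates are accurate to $\nu/(2\ell)$, except with probability $q2^{-5\ell}$. The selected point then has gradient norm at most $18\Gamma\nu+\nu/\ell\le\epsilon_0$. ∎

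**Lemma 4 (Path estimates).** Let $j\le J$, and consider a path with $k\le2^J$ edges of length at most $r$. If $1\le i\le k$ and $x_0,\dots,x_{i-1}$ are $j$-safe, then the level-$j$ estimate satisfies

$$\mathbb P\{|\hat D(i)-D(i)|>i\delta/(6\ell)\}\le2^{-5\ell}.$$

No condition is imposed on the later vertices.

*Proof.* First consider one repetition without the cap on calls. Write (3) as $M_j^{-1}\sum_lY_l$. Only points on the first $i$ edges contribute, and $V\le W_j$ there. Calls at other points may change the state of the chain, but Lemma 2 holds from every state.

We have $D(i)=-\int_0^i\langle\nabla f(x(s)),x'(s)\rangle ds$. Let $\mathbb E_l$ denote expectation given the history before $s_l$ is drawn. Lemma 2 gives

$$|\mathbb E_lY_l-D(i)|\le ir\sqrt{2C_0W_j/M_j},$$

$$\mathbb E_lY_l^2\le12C_0W_j\ell\,r^2\ln(1+k)\int_0^i(1+s)\,ds\le18C_0W_j\ell^2r^2i^2.$$

The variables $Y_l-\mathbb E_lY_l$ are martingale differences. So the expected absolute error is at most

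$$6ir\ell\sqrt{C_0W_j/M_j}=96\sqrt{C_0c_0}\;i\delta/\ell.$$

By Markov's inequality, the error exceeds $i\delta/(6\ell)$ with probability at most $576\cdot10^{-4}<1/16$. The expected cost is at most $\ell M_j$, so the cap intervenes with probability at most $1/16$. Now apply B.2. ∎

**Lemma 5.** A concatenation of two $\phi$-descending paths is $\phi$-descending.

*Proof.* Let the first path have $k$ edges, and let $D'$ be the decrease along the second. Only indices $i=k+t$ need checking. For $i'\le k$,

$$2D(i)-D(i')=\big(2D(k)-D(i')\big)+2D'(t)\ge\phi k+\phi t.$$

For $i'=k+t'$, the same quantity equals $D(k)+2D'(t)-D'(t')\ge\phi k+\phi t$. ∎

### C.3 Proof of the main theorem

**Step 1: shape of the output and cost.** By induction and Lemma 3, $\mathrm{Level}_j(x)$ always returns a path that starts at $x$ and has at most $2^j$ edges, each of length at most $r$. It returns a candidate or at least one edge. Any candidate lies within $r$ of the endpoint.

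Put $a=177\ell^6$. A level-$j$ check costs at most $(16q\ell+1)M_j\le a2^j$ calls. A level-$j$ run costs at most $(w+a)2^j$. So the maximal cost $T_j$ of $\mathrm{Level}_j$ satisfies $T_0\le w+a$ and

$$T_j\le T_{j-1}+2a2^j+\max\{T_{j-1},(w+a)2^j\}.$$

Induction gives $T_j\le2(w+a+aj)2^j$. Hence $T_J\le710\ell^72^J\le N$.

Assume (4) from now on. For large enough $C$, it ensures that $J$ exists and that

$$N<2^{11}\ell^72^J,\qquad \Delta/\delta\le N\le2^\ell,\qquad \max_bV(I_b)\le W_J.\tag{7}$$

In particular, every point with $f\le f(\theta^0)$ is $J$-safe.

**Step 2: the good event.** There are at most $2^{J+2}\le N$ invocations of Run and Check. For each, require the conclusions of Lemma 3, Lemma 4 and (6) wherever their hypotheses hold. One invocation violates this with conditional probability at most

$$\max\{q+2,\,2^J+1\}\,2^{-5\ell}\le2^{-4\ell}.$$

All requirements therefore hold with probability at least $1-2^{-3\ell}$. The rest of the proof is deterministic on this event.

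On the $j$-head of its input, $\mathrm{Check}_j$ evaluates $2D(i)-D(i')$ with error at most $i\delta/(2\ell)$. This equals $i$ times the gap between $\phi_{j-1/2}$ and each of $\phi_{j-1},\phi_j$. Likewise, the error in (6) is at most the gap between $\epsilon_{j-1/2}$ and each of $\epsilon_{j-1},\epsilon_j$. We obtain two properties.

- **Soundness.** The $j$-head of the path returned by $\mathrm{Check}_j$ is $\phi_j$-descending. If a candidate is returned and the endpoint is $j$-safe, its gradient norm is at most $\epsilon_j$.
- **Completeness.** Every $\phi_{j-1}$-descending prefix of the $j$-head of the input is kept. If the whole input is kept and its endpoint is $j$-safe, then a candidate with gradient norm at most $\epsilon_{j-1}$ is also kept.

**Step 3: clean nodes.** View the invocations of Level as nodes of a tree. A level-$j$ node is **clean** if all vertices of its output are $j$-safe.

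The output of a node is a run, one checked path, or a concatenation of two checked paths. Lemma 3, soundness and Lemma 5 therefore give the following.

**(a)** The $j$-head of the output of any level-$j$ node is $\phi_j$-descending. If the node is clean, any candidate it returns has gradient norm at most $\epsilon_j$.

The $(j-1)$-head of a path is a prefix of its $j$-head. So (a) and completeness give a second fact.

**(b)** The check of a level-$j$ node keeps the $(j-1)$-head of each child's output. If the child is clean, its path and candidate are kept unchanged.

By (a) and (5), every vertex in the $J$-head of the root has $f\le f(\theta^0)$ and so is $J$-safe. Thus the root is clean. If it returns a candidate, (a) proves the theorem. Suppose, for a contradiction, that it does not.

Let $\mathcal T$ consist of the clean nodes all of whose ancestors are clean. By (b), a candidate returned by a node of $\mathcal T$ would be passed up to the root. Hence every $v\in\mathcal T$ returns no candidate and a $\delta$-descending path with at least one edge. Let $s(v)$ and $t(v)$ be the values of $f$ at the start and end of that path. Then $t(v)\le s(v)-\delta$.

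If $v\in\mathcal T$ has a clean child, its output is $\mathcal P_1\mathcal P_2$, and the child's output is one of these two pieces. Both pieces are descending, by soundness. So the intervals $[t,s]$ of the clean children lie in $[t(v),s(v)]$ and have disjoint interiors. Induction from the root gives a third fact.

**(c)** For the nodes of $\mathcal T$ on any one level, the intervals $[t(v),s(v)]$ have disjoint interiors and lie in $[f(\theta^0)-\Delta,f(\theta^0)]$.

**Step 4: charging nodes to bands.** Mark a node of $\mathcal T$ if it has level $0$ or has an unclean child. An unmarked node has a clean first child. By (b), its $\mathcal P_1$ has an edge, so it also has a second child, which is clean. Thus every unmarked node has two children in $\mathcal T$. Writing $j(v)$ for the level of $v$, we get

$$2^J\le\sum_{v\text{ marked}}2^{j(v)}.\tag{8}$$

Let $v$ be marked with level $j\ge1$. Choose an unclean child, and let $y_v$ be the first vertex of its output that is not $(j-1)$-safe. By (b), the check keeps $y_v$. Hence $y_v$ is a vertex of the output of $v$. This remains true when $v$ returns $\mathrm{Run}_j(x)$, because then $\mathcal P_1=(x)$ and $y_v=x$. For a marked node of level $0$, let $y_v$ be its starting point.

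Charge $v$ to a band $I_b$ that contains $f(y_v)$. If $j(v)\ge1$, then $V(I_b)>W_{j(v)-1}$. So in all cases

$$2^{j(v)}\le n_b:=1+\frac{2V(I_b)}{c_0\nu^2}.\tag{9}$$

**Step 5: counting the charges.** Fix a level and a band $I_b=[y_-,y_+]$. Let $s_1>s_2>\cdots$ be the starting values of the nodes on this level that are charged to this band. By (5), each such node satisfies

$$s(v)\ge f(y_v)\ge y_-,\qquad s(v)-t(v)\ge\frac{s(v)-f(y_v)}2\ge\frac{s(v)-y_+}2.$$

Together with (c), this yields

$$s_{i+1}\le s_i-\delta,\qquad s_{i+1}-y_+\le\frac{s_i-y_+}2.$$

Since $s_1-y_+\le\Delta\le2^\ell\delta$, at most $\ell$ of these values exceed $y_++\delta$. At most $|I_b|/\delta+2$ of them lie in $[y_-,y_++\delta]$.

Sum the weights $2^j$ over the levels allowed by (9). Then (8) gives

$$2^J\le\sum_b2n_b\Big(\frac{|I_b|}\delta+\ell+2\Big).$$

Using (7) and $\ell^7/\delta=32L/\nu^2$, we conclude that

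$$N<2^{12}\sum_b\Big(1+\frac{2V(I_b)}{c_0\nu^2}\Big)\Big(\frac{32L|I_b|}{\nu^2}+3\ell^8\Big).$$

Since $\nu=\epsilon/(20\Gamma)$, this contradicts (4) when $C$ is a sufficiently large absolute multiple of $\Gamma^4$. ∎

### C.4 Proofs of the corollaries

*Proof of Corollary 1.* By upper semicontinuity, $\bar V$ is bounded on the interval of integration. Its upper sums over closed dyadic subintervals converge to its integral, by dominated convergence. Fix a partition with $\sum_b|I_b|\max_{I_b}\bar V<A$.

On the initial sublevel set, $\|\nabla f\|\le\sqrt{2L\Delta}$. Moving a distance at most $r$ from this set therefore changes $f$ by at most $r\sqrt{2L\Delta}+Lr^2/2$. As $\epsilon\to0$, we have $\ell=\mathcal O(\log(1/\epsilon))$, so $r\to0$. Upper semicontinuity then gives $\limsup V(I_b)\le\max_{I_b}\bar V$.

Hence $\epsilon^4$ times the right side of (4) has upper limit smaller than $CLA$, and Theorem 1 applies. ∎

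*Proof of Corollary 2.* Let $\ell=\lceil\log_2N\rceil$. For each $i=0,\dots,\ell$ in turn, perform the following search with smoothness input $2^iL_0$ and an allowance of $N/(4(i+1)^2)$ calls.

- Go through the targets $\epsilon=2^\ell,2^{\ell-1},\dots,2^{-2\ell}$.
- For each target, run Algorithm 2 from $\theta^0$ with budgets $1,2,4,\dots$ and the same $\ell$.
- Test each output by computing $\|\bar g_n\|$ there, with $n=\lfloor N/(16\ell^3)\rfloor$. Move to the next target once a test value is at most $2\epsilon$.
- End the search when the targets are exhausted or the next run would exceed the allowance.

Output the tested point with the smallest test value, or $\theta^0$ if $n=0$. The allowances sum to at most $N/2$. There are at most $8\ell^3$ tests, which together cost at most $N/2$.

For a sufficiently large constant $C'$, set

$$\epsilon_*^2=C'\Big(\kappa R\sqrt{\tau\bar L\Delta/N}+\kappa^2\tau R^2\ell^9/N\Big).$$

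If $\epsilon_*\ge R$, the claim follows from $\|\nabla f\|\le R$. Otherwise $2^{-2\ell}\le\epsilon_*\le2^\ell$ and $n\ge N/(32\ell^3)$. By Lemma 1, each test has error at most $\epsilon_*$, except with probability $2^{-3\ell}$.

Consider search $i=\kappa-1$, whose smoothness input lies in $[L,2\bar L]$. Apply Theorem 1 with one band. Outside an event of probability at most $16\ell^32^{-3\ell}=\mathcal O(1/N)$, all tests are accurate, and every target $\epsilon\ge\epsilon_*$ is passed once the budget reaches

$$N(\epsilon)=C(1+\tau R^2/\epsilon^2)(2\bar L\Delta/\epsilon^2+\ell^8).$$

The total budget needed for these targets is at most

$$\sum_{\epsilon\ge\epsilon_*}4N(\epsilon)\le\frac{8C\tau R^2}{\epsilon_*^2}\Big(\frac{3\bar L\Delta}{\epsilon_*^2}+4\ell^9\Big)\le\frac N{4\kappa^2}.$$

So the search passes the target in $[\epsilon_*,2\epsilon_*)$. Some test value is then at most $4\epsilon_*$, and the output has gradient norm at most $5\epsilon_*$. The exceptional event contributes $\mathcal O(R^2/N)$ to the expectation. ∎

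## D Proof of the lower bound

The auxiliary notation in this section is independent of Appendix C.

### D.1 The hard function

Let $x=(x_1,\dots,x_T)$ with $x_i\in(\mathbb R^p)^m$. Let $e_{i,k}$ be a unit vector supported on the $k$-th copy of $\mathbb R^p$ in block $i$. Define

$$u_i=\frac1{\sqrt m}\sum_{k=1}^me_{i,k},\qquad s(y)=\sqrt{1+\|y\|^2},\qquad \rho(y)=\frac y{s(y)},\qquad a_i=\langle u_i,\rho(x_i)\rangle,$$

and put $a_0=1$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Set

$$F(x)=1+\sum_{i=1}^T\Big[\frac{s(x_i)-1}2-\psi(a_{i-1})(1+a_i)\Big],\qquad j(x)=1+\max\{0\le i<T:a_i>\tfrac14\}.$$

Then $F(0)=0$ and $F(x)\ge-2j(x)$. Each summand involves at most two adjacent blocks, and its first two derivatives are bounded by absolute constants. Hence $F$ is $K$-smooth and $\|\nabla F\|\le K\sqrt T$ for an absolute constant $K$.

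We claim that

$$a_T<\tfrac12\quad\Longrightarrow\quad\|\nabla F(x)\|>\tfrac1{20}.\tag{10}$$

Take the first $i$ with $a_i<\frac12$, and write $\rho=\rho(x_i)$. Since $\psi(a_{i-1})=1$ and $\psi'\ge0$,

$$\nabla_{x_i}F=\tfrac12\rho-t(I-\rho\rho^\top)u_i\qquad\text{for some }t\ge1/s(x_i).$$

If $t\le\frac25$, then $\|\rho\|^2=1-s(x_i)^{-2}\ge\frac{21}{25}$. The norm is then at least $\frac{\sqrt{21}}{10}-\frac25>\frac1{20}$. If $t>\frac25$, then

$$-\langle u_i,\nabla_{x_i}F\rangle>\tfrac25(1-a_i^2)-\tfrac12a_i\ge\tfrac1{20},$$

by concavity on $[-1,\frac12]$. This proves (10).

### D.2 The oracle

For $z\in\{1,\dots,m\}$, define

$$F(x,z)=F(x)-\sum_{i=1}^T\psi(a_{i-1})\,\Theta_i(x)\,\big\langle\sqrt m\,e_{i,z}-u_i,\rho(x_i)\big\rangle,\qquad \Theta_i(x)=\Big(1-\sum_{l\ge i}\psi(2a_l)^2\Big)_+^2.$$

This function is continuously differentiable, and its average over $z$ is $F(x)$.

In the sum, the terms with $i>j(x)$ have zero gradient because $a_{i-1}\le\frac14$. The terms with $i<j(x)$ vanish near $x$ because $\Theta_i$ does. The gradients of the $a_l$ lie in different blocks, so $\|\nabla\Theta_i\|\le8\|\psi'\|_\infty$. After enlarging $K$, we get

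$$\|\nabla F(x,z)-\nabla F(x)\|\le K\sqrt m.$$

Suppose that $a_l<\frac18$ for all $l\ge i$. Near such a point, $\psi(a_l)=\psi(2a_l)=0$ for $l\ge i$, and $\Theta_i=1$. The vector $u_i$ then cancels from $F(\cdot,z)$. What remains involves only the vectors of blocks $1,\dots,i-1$ and the single vector $e_{i,z}$. Moreover, $j(x)\le i$, and $j(x)$ is determined by the earlier blocks. We call these simplified expressions for $F(x,z)$ and $j(x)$ the **$i$-th reduced formulas**.

Now rescale. Put $h=400K\epsilon^2/L$, $T=\lfloor\Delta/(2h)\rfloor$ and $x=L\theta/(20K\epsilon)$, and let

$$\theta^0=0,\qquad f(\theta)=hF(x),\qquad G(\theta,z)=20\epsilon\nabla F(x,z).$$

Let $m$ be the largest multiple of $1024$ with $40K\epsilon\sqrt m\le R$. For large $C_1$ we have $T\ge1$, $m\ge4096T$ and $m=\Omega(R^2/\epsilon^2)$. Then $f$ is $L$-smooth, $f\ge-\Delta$ and $\|G\|\le R$.

Let $\tau_i=\bar\tau(-2hi)$, which is nonincreasing in $i$. The kernel $P_\theta$ redraws the state uniformly with probability $1/\tau_{j(x)}$ and otherwise keeps it. The initial state is uniform. Since $f(\theta)\ge-2hj(x)$, Assumption 3 holds with

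$$\tau(\theta)=\tau_{j(x)}\le\bar\tau(f(\theta)).$$

### D.3 Proof of Theorem 2

Divide time into $T$ stages, where stage $i$ consists of $m\tau_i/1024$ calls. By monotonicity of $\bar\tau$, the total length is

$$N_*=\frac m{1024}\sum_{i=1}^T\tau_i\ge\frac m{2048h}\int_{-\Delta}^{-2h}\bar\tau(y)\,dy.$$

For suitable $c_1,C_1$ we thus have $N<N_*$. Treat the output as one more query.

Draw all $e_{i,k}$ independently and uniformly from their unit spheres. Generate the transitions from independent uniform variables $\omega_t\in[0,1]$ and $\zeta_t\in\{1,\dots,m\}$: the state becomes $\zeta_t$ when $\omega_t$ is at most the redraw probability.

Consider an auxiliary run in which, during stage $i$, both the answers and the redraw probabilities come from the $i$-th reduced formulas. Its redraw probability in that stage is at most $1/\tau_i$. So all its states in stage $i$ belong to

$$S_i=\{\text{the state at the start of stage }i\}\cup\{\zeta_t:\ t\text{ in stage }i,\ \omega_t\le1/\tau_i\}.$$

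The number of times $t$ in the second set is binomial with mean $m/1024$. By Chebyshev's inequality, $|S_i|\le m/512$ for every $i$, except with probability $1024T/m\le\frac14$.

The set $S_i$ is determined by the algorithm's seed, the initial state, $(\omega_t,\zeta_t)_t$ and the vectors of the earlier blocks. Condition on these and on $(e_{i,k})_{k\in S_i}$. This fixes every query of stage $i$. The remaining vectors of the blocks $l\ge i$ are still independent and uniform.

At such a query, the known vectors contribute at most $\sqrt{|S_i|/m}$ to $a_i$, and nothing to $a_l$ for $l>i$. The unknown vectors contribute to each $a_l$, $l\ge i$, a centered variable of variance at most $1/p$. Take $p=1024TN_*$. By Chebyshev's inequality and a union bound, all these variables are smaller than $\frac1{16}$, except with probability $\frac14$.

With probability at least $\frac12$, every query of every stage $i$ therefore satisfies $a_l<\frac18$ for all $l\ge i$. On this event the reduced formulas are exact, so the true and auxiliary runs coincide by induction on time. The output then has $a_T<\frac12$, and (10) gives $\|\nabla f(\hat\theta)\|>\epsilon$. By averaging, the same probability bound holds for some fixed choice of the vectors $e_{i,k}$. ∎
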